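\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
\Large\bf Runs of Sequential Residuals in Polynomial Regression Models with Random Walk Errors
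\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm

\noindent{\bf Abstract:} A polynomial trend of degree $p$ is refitted by least squares after each observation, and the errors form a random walk. How long can the newest observation keep falling on the same side of the fit? In the Brownian limit, a run survives an $N$-fold increase of the sample size with probability $N^{-\theta_p+o(1)}$. We locate $\theta_p$ in an explicit interval of length less than $1/5$ for every degree, and prove that
\[
\theta_p=4(a/3)^{3/2}\bigl((p+1)^2-\tfrac15\bigr)-(p+1)+\tfrac1{2\sqrt3}+O(p^{-2}),
\]
where $-a$ is the largest zero of the Airy function. The exponent also gives the almost sure size of the longest runs. For i.i.d.\ increments with finite variance and a fixed start of monitoring, the tail exponent of the run length is $\min(\theta_p,3q^*/2)$, where $q^*$ is the moment index of the increments. Thus about $1.83\,p^2$ moments are needed for the Brownian exponent to be the correct one.

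\section{INTRODUCTION}

\noindent A long run of residuals of one sign is a standard warning signal in regression and in process control. For independent normal errors it is easy to assess. The recursive residuals are then independent (Brown et al., 1975), and the length of a run is geometric. In many economic and engineering series, however, the deviations from the trend are better described by a random walk, and runs are much longer.

Steland (2008), continuing Steland (2007), studied the monitoring of a polynomial regression with random walk errors when the trend is refitted at every step. As a first step towards a variance ratio control chart, he showed that the current residual, suitably scaled, converges to a Gaussian process $\cE$. This process is Brownian motion minus the end point of its own running polynomial fit. We ask for the probability that the current residual keeps its sign, and for the way this probability depends on the degree $p$. For a linear trend, the event is that every forecast is too low, or equivalently that the estimated slope is revised upwards at every step.

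This is a persistence problem; see Bray et al.\ (2013) and Aurzada and Simon (2015) for surveys. Exponents of non-Markovian processes are rarely known. The classic example is the value $1/4$ for integrated random walks (Sinai, 1992), which holds for all centered increments with finite variance (Dembo et al., 2013). On a logarithmic time scale our problem concerns a stationary Gaussian process whose covariance changes sign. For such processes Feldheim et al.\ (2021) found the order of the log-probability up to constant factors, and Feldheim et al.\ (2025) proved that the exponent exists. These are the closest results we know of. They do not give the value of the exponent, and they do not apply to residuals of non-Gaussian walks.

We determine the exponent $\theta_p$ up to an error below $1/5$ for all $p$, and up to $O(p^{-2})$ for large $p$. It grows like $2.752\,p^2$, although the correlations decay only at a rate of order $p$. We then find the tail exponent of the run length for every centered i.i.d.\ increment law with finite variance. In contrast to integrated random walks, it depends on the law as soon as $p\ge1$. A similar threshold, caused by a single large jump, is known for random walks in cones (Denisov and Wachtel, 2015).

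Several ideas in the proofs are borrowed. The view of a persistence exponent as a ground state energy with a hard wall is that of Majumdar and Sire (1996). Our reference process is the diffusion of Ferrari and Spohn (2005), and the constant term is obtained with perturbed test functions in the manner of Papanicolaou et al.\ (1977).

Section~2 introduces the model and the run length. Section~3 contains the results on the exponent and their consequences for weakly dependent increments. Section~4 treats a fixed start of monitoring, where the tails of the increments matter. Numerical values are listed in Section~5, and the proofs are collected in two appendices.

\section{MODEL, ASSUMPTIONS, AND THE RUN LENGTH}

\subsection{Model and Assumptions}

\noindent For a known degree $p\ge0$ and unknown coefficients $\beta_j$ we observe
\[
Y_t=\beta_0+\beta_1t+\dots+\beta_pt^p+\epsilon_t,\qquad \epsilon_t=u_1+\dots+u_t,\qquad t\ge1 .
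\]
Let $B$ be a standard Brownian motion and $0<\eta<\infty$. Each result on the data uses one of the following conditions.
\begin{itemize}
\item[(E)] $T^{-1/2}\epsilon_{\lfloor Ts\rfloor}$ converges weakly to $\eta B(s)$ in $D[0,1]$.
\item[(S)] On a suitable probability space, $\epsilon_t=\eta B(t)+O(t^{1/2-\varsigma})$ a.s.\ for some $\varsigma>0$.
\item[(I)] The $u_t$ are i.i.d.\ with mean $0$ and variance $\eta^2$.
\end{itemize}
Under (I) we put $q^*=\sup\{q:E|u_1|^q<\infty\}\in[2,\infty]$. Condition (S) holds under (I) if $q^*>2$, and also for many dependent sequences, see Berkes et al.\ (2014). Throughout,
\[
m=p+1,\qquad M=m^2-\tfrac14 .
\]

\subsection{Run Length}

\noindent For $t\ge p+2$ let $e_t$ be the residual of $Y_t$ in the least squares fit to $Y_1,\dots,Y_t$. It does not depend on the $\beta_j$, and it is a positive multiple of the error made in forecasting $Y_t$ from the preceding fit. If monitoring starts at time $k$, the current run ends at the stopping time
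\[
R_k=\inf\{t\ge k: e_te_k\le0\}.
\]

Let $\bv(x)=(1,x,\dots,x^p)'$, let $\bH=\int_0^1\bv\bv'\,dx$ be the Hilbert matrix, and put $Q(x)=\bv(1)'\bH^{-1}\bv(x)$. With $\bH_t=t^{-1}\sum_{i\le t}\bv(i/t)\bv(i/t)'=\bH+O(1/t)$ and $Q_t(x)=\bv(1)'\bH_t^{-1}\bv(x)$ we have
\begin{equation}\label{res}
e_t=\epsilon_t-\frac1t\sum_{i=1}^tQ_t(i/t)\,\epsilon_i .
\end{equation}
Hence under (E), for each $\kappa\in(0,1)$, the process $T^{-1/2}e_{\lfloor Ts\rfloor}$ converges weakly in $D[\kappa,1]$ to $\eta\cE(s)$, where
\[
\cE(s)=B(s)-\int_0^1Q(x)B(sx)\,dx,\qquad s>0 .
\]
This is Theorem~3.1 of Steland (2008). Our main object is
\[
\Pi(N)=P\bigl(\cE(s)>0\text{ for all }s\in[1,N]\bigr).
\]

\subsection{The Airy Function}

\noindent Let $-a=-2.338107\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
\[
\Lambda=4(a/3)^{3/2}=2.752167\ldots
\]
Let $\psi$ be the positive multiple of $\mathrm{Ai}(\cdot-a)$ with $\int_0^\infty\psi^2=1$. Then $\psi(0)=0<\psi'(0)$, $\psi>0$ on $(0,\infty)$, $\psi''(\xi)=(\xi-a)\psi(\xi)$, and $\psi'/\psi\to-\infty$ at infinity. The Ferrari--Spohn diffusion on $(0,\infty)$ has generator
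\[
\cL=\tfrac12\partial_\xi^2+(\psi'/\psi)\,\partial_\xi .
\]
It is reversible and ergodic with invariant density $\psi^2$. Its law up to time $\tau$ has the bounded density
\begin{equation}\label{doob}
\frac{\psi(\xi_\tau)}{\psi(\xi_0)}\exp\Bigl(-\frac12\int_0^\tau(\xi_\sigma-a)\,d\sigma\Bigr)\one\{\xi>0\text{ on }[0,\tau]\}
\end{equation}
with respect to Brownian motion started at $\xi_0$. We write $\av{h}=\int_0^\infty h\psi^2\,d\xi$.

\section{ASYMPTOTIC RESULTS FOR THE RESIDUAL PROCESS}

\subsection{Structure of the Residual Process}

\noindent The definition of $\cE$ involves $p+1$ integrals of $B$. Nevertheless, on a logarithmic time scale it is a continuous-time ARMA$(2,1)$ process for every $p\ge1$. The cancellation responsible for this is of the kind found in the non-canonical representations of L\'evy (1956).

\begin{lemma}\label{Lrep}
{\rm(i)} We have $\cE(s)=\int_0^sg(r/s)\,dB(r)$, where $g(x)=\sum_{j=1}^mg_jx^j$, $g_1=(-1)^pm$, and
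\begin{equation}\label{mellin}
\int_0^1g(x)x^{z-1}dx=\frac{(z-1)\cdots(z-p)}{(z+1)\cdots(z+m)},\qquad \operatorname{Re}z>0 .
\end{equation}
{\rm(ii)} We have $e_t=\sum_{j=1}^mg_{t,j}\,t^{-j}\sum_{i\le t}(i-1)^ju_i$ with constants $g_{t,j}=g_j+O(1/t)$.

\noindent{\rm(iii)} The process $X_\tau=e^{-\tau/2}\cE(e^\tau)$, $\tau\in\R$, is stationary with spectral density
\begin{equation}\label{spec}
\frac1{2\pi}\,\frac{\omega^2+1/4}{\bigl(\omega^2+(m-\frac12)^2\bigr)\bigl(\omega^2+(m+\frac12)^2\bigr)} .
\end{equation}
\end{lemma}

\subsection{The Run Exponent}

\noindent By Theorem~1 of Feldheim et al.\ (2025), $\tau^{-1}\log P(X>0\text{ on }[0,\tau])$ has a finite limit for every centered stationary Gaussian process whose spectral density is continuous and positive at $0$ and integrates $\log^2(2+|\omega|)$. This applies to (\ref{spec}), so that
\[
\theta_p=-\lim_{N\to\infty}\frac{\log\Pi(N)}{\log N}
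\]
exists. For $p=0$, the process $s\cE(s)=\int_0^sr\,dB(r)$ is Brownian motion at time $s^3/3$. The arcsine law gives $\Pi(N)=\pi^{-1}\arcsin N^{-3/2}$, and $\theta_0=3/2$. The following theorem, our main result, covers all other degrees.

\begin{theorem}\label{Tmain}
{\rm(i)} Put $\lambda_p=\Lambda M-m+\frac14$. For every $p\ge1$,
\[
0\le\theta_p-\lambda_p\le\frac{\Lambda}{20}\,\frac{m^2+1/8}{M}+\frac{m^2(m^2-1)}{24M^2}<\frac15 .
\]
{\rm(ii)} As $p\to\infty$,
\[
\theta_p=\Lambda\Bigl(m^2-\frac15\Bigr)-m+\frac1{2\sqrt3}+O(p^{-2}).
\]
\end{theorem}

\begin{remark}\rm
The following heuristic picture guides the proof. The density (\ref{spec}) has a maximum of order $p^{-2}$, but at the origin it is only of order $p^{-4}$. A positive long-run mean is therefore very costly, and a positive path stays at height $1/p$ instead of the usual $p^{-1/2}$. Confinement to this height costs $p^2$ per unit time. Linearizing the cost of the mean gives a linear potential next to a wall, and hence the Airy function. Slow fluctuations of the local mean produce the term $1/(2\sqrt3)$.
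\end{remark}

\subsection{Finite and Infinite Time Horizon}

\noindent Suppose first that monitoring starts at a fraction $\kappa$ of the horizon $T$. The minimum of $X$ over an interval has no atom at $0$, see (\ref{girs}) below. So the weak convergence recalled in Section~2 yields the following statement.

\begin{corollary}
Under {\rm(E)}, $\lim_{T\to\infty}P(R_{\lfloor\kappa T\rfloor}>T)=2\Pi(1/\kappa)$. This limit is free of nuisance parameters and equals $\kappa^{\theta_p+o(1)}$ as $\kappa\to0$.
\end{corollary}

Without a horizon, the exponent determines the longest runs.

\begin{theorem}\label{Tlong}
Under {\rm(S)},
\[
\limsup_{k\to\infty}\frac{\log(R_k/k)}{\log\log k}=\frac1{\theta_p}\qquad\text{a.s.}
\]
\end{theorem}

Consider the rule which signals whenever a run lasts from some time $k$ to $k(\log k)^c$. It gives finitely many false alarms if $c>1/\theta_p$ and infinitely many if $c<1/\theta_p$. The theorem is a law of the type of Erd\H os and R\'enyi (1970). For the largest gaps between zeros of smooth stationary Gaussian processes, see Feng and Muirhead (2026).

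\section{ASYMPTOTIC RESULTS FOR A FIXED START}

\noindent If $k$ is fixed and $T\to\infty$, the probability of $\{R_k>T\}$ tends to zero, and a functional central limit theorem does not give the rate. Indeed, the Brownian rate can be wrong.

\begin{theorem}\label{Twalk}
Assume {\rm(I)}. There is $k_0$, depending on $p$ and the law of $u_1$, such that for each $k\ge k_0$
\[
\limsup_{T\to\infty}\frac{\log P(R_k>T)}{\log T}=-\min\Bigl(\theta_p,\frac32q^*\Bigr).
\]
The limit exists if $q^*\ge2\theta_p/3$, or if $P(|u_1|>x)=x^{-q^*+o(1)}$. In particular, $P(R_k>T)=T^{-\theta_p+o(1)}$ holds if and only if $E|u_1|^q<\infty$ for all $0<q<2\theta_p/3$.
\end{theorem}

The second exponent has a simple source. An early increment of size $x$ shifts $e_t$ by an amount of order $x/t$. It therefore dominates the ordinary fluctuations, of order $\sqrt t$, until time $x^{2/3}$. For $p=0$ this never affects the exponent, since $3q^*/2\ge3$. For $p\ge1$ it can, since $\theta_p>8$.

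\begin{example}\rm
The restriction $k\ge k_0$ is needed. Let $p=1$, $k=3$ and $u_t=\pm1$. The change of the fitted slope at time $t$ has the sign of $e_t$. A positive run forces $(u_2,u_3,u_4)=(-1,1,1)$, so the fitted slope exceeds $\beta_1$ by $2/5$ at time $4$, and by at least that much at time $T$. The error of the slope is a combination of the $u_i$ with weights $O(1/T)$. By Hoeffding's inequality and symmetry, $P(R_3>T)$ decays exponentially.
\end{example}

\section{NUMERICAL VALUES}

\noindent Table~1 evaluates the formulas of Theorem~\ref{Tmain}. The intervals are rounded outwards and involve no simulation. In the cases listed, the expansion lies inside the proved interval, and even for $p=0$ its error is below $0.01$.

\begin{center}
\textbf{Table 1.} Run exponents and critical numbers of moments

\medskip
\begin{tabular}{cccc}\hline
$p$ & $\theta_p$ & expansion in (ii) & $2\theta_p/3$\\ \hline
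0 & $1.5$ & $1.490$ & $1$\\
1 & $[8.570,\ 8.758]$ & $8.747$ & $[5.71,\ 5.84]$\\
2 & $[21.331,\ 21.515]$ & $21.508$ & $[14.22,\ 14.35]$\\
3 & $[39.596,\ 39.778]$ & $39.773$ & $[26.39,\ 26.52]$\\
4 & $[63.366,\ 63.547]$ & $63.542$ & $[42.24,\ 42.37]$\\ \hline
\end{tabular}
\end{center}

For a linear trend, Student increments with six degrees of freedom have the Brownian exponent, whereas five degrees of freedom give $15/2$. We have not found a closed form of $\theta_p$ for $p\ge1$, and our tail estimates are on the logarithmic scale only.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}
\section*{APPENDIX A: PROOFS OF RESULTS FROM SECTION 3}

\begin{proof}[Proof of Lemma~\ref{Lrep}]
By definition, $\int_0^1Q(x)x^jdx=1$ for $0\le j\le p$. Put $g(x)=\int_0^xQ$. Then $g(1)=1$, and integration by parts gives the representation of $\cE$ as well as
\[
z\int_0^1g(x)x^{z-1}dx=1-\int_0^1Q(x)x^zdx .
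\]
The right side is rational, has at most simple poles at $-1,\dots,-m$, vanishes at $0,\dots,p$, and tends to $1$ at infinity. This proves (\ref{mellin}), and $g_1$ is the residue at $-1$.

The weights in (\ref{res}) sum to one, so the coefficient of $u_i$ in $e_t$ is $t^{-1}\sum_{l=1}^{i-1}Q_t(l/t)$. The sum $\sum_{l=1}^nl^j$ is a polynomial in $n$ with leading term $n^{j+1}/(j+1)$ and no constant term. This gives (ii).

By (i), $X$ is a moving average of white noise with kernel $e^{-\tau/2}g(e^{-\tau})$, $\tau\ge0$. The Fourier transform of the kernel is (\ref{mellin}) at $z=\frac12+i\omega$. Since $|z-j|=|z+j-1|$ on this line, its squared modulus reduces to $2\pi$ times (\ref{spec}).
\end{proof}

We shall use the processes
\[
\bZ(s)=\Bigl(s^{-j-1/2}\int_0^sr^jdB(r)\Bigr)_{j=1}^m,\qquad
\bar X_\tau=\int_{-\infty}^\tau e^{-(\tau-\sigma)/2}X_\sigma\,d\sigma .
\]
Note that $s^{-1/2}\cE(s)=\sum_jg_jZ_j(s)$, and that $\bZ(e^\tau)$ is a stationary Gaussian Markov process with a nonsingular covariance matrix $\Sigma$. Put $\bS(s)=(\bZ(s),X_{\log s},\bar X_{\log s})$. We first show that the state may be kept bounded at both ends of a run.

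\begin{lemma}\label{Lloc}
For each $\theta'>\theta_p$ there is $L<\infty$ such that, for infinitely many integers $N$,
\[
P\bigl(\cE>0\text{ on }[1,2N],\ |\bS(1)|\le L,\ |\bS(N)|\le L\bigr)\ge N^{-\theta'} .
\]
\end{lemma}

\begin{proof}
The sequence $\bS(2^i)$ is stationary Gaussian with summable covariances. So the covariance matrix of $(\bS(2^i))_{0\le i<n}$ has operator norm bounded in $n$, and $E\exp(c\sum_{i<n}|\bS(2^i)|^2)\le e^{Cn}$ for some $c,C>0$. Hence, for a suitable $C'$, we have $\sum_{i<n}|\bS(2^i)|^2\le C'n$ outside an event of probability $2^{-(\theta_p+1)n}$.

Choose $\varrho>0$ with $(1-2\varrho)\theta'>\theta_p$ and put $L^2=C'/\varrho$. Outside that event, the first $\lceil\varrho n\rceil$ and the last $\lceil\varrho n\rceil$ indices each include one with $|\bS(2^i)|\le L$. Thus there are deterministic $0\le i<j<n$ with $j-i\ge(1-2\varrho)n-1$ and
\[
P\bigl(\cE>0\text{ on }[1,2^n],\ |\bS(2^i)|\le L,\ |\bS(2^j)|\le L\bigr)\ge n^{-2}\bigl(\Pi(2^n)-2^{-(\theta_p+1)n}\bigr).
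\]
The right side is $2^{-\theta_pn+o(n)}$. Take $N=2^{j-i}$ and use stationarity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
\emph{Step 1: change of measure.} Put $c_1=2m-\frac12$ and $c_2=m(m-1)$. Then $(z+c_1)(z+\frac12)+c_2=(z+m-\frac12)(z+m+\frac12)$. By (\ref{spec}), $(X,\bar X)$ has the law of the stationary solution of
\[
dX=dW-(c_1X+c_2\bar X)\,d\tau,\qquad d\bar X=(X-\bar X/2)\,d\tau,
\]
where $W$ is a Brownian motion. The stationary law is a nondegenerate normal. Let $P_{x,y}$ refer to the solution started at $(x,y)$, and put
\[
\Phi(x,y)=\tfrac12c_1x^2+c_2xy+mc_2y^2,\qquad \mu=m^2+\tfrac18,\qquad \nu=\tfrac12m^2(m^2-1).
\]
We have $\Phi\ge0$, because $2mc_1-c_2=3m^2$. Direct calculation shows
\[
\tfrac12\Phi_x^2-(x-y/2)\Phi_y=\mu x^2+\nu y^2,\qquad \mu+4\nu=2M^2 .
\]
The drift of $X$ is $-\Phi_x$. By the formulas of Girsanov and It\^o, the density of $X$ on $[0,\tau]$ with respect to Brownian motion started at $x$ is therefore
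\begin{equation}\label{girs}
\exp\Bigl(\Phi(x,y)-\Phi(X_\tau,\bar X_\tau)+(m-\tfrac14)\tau-\int_0^\tau(\mu X^2+\nu\bar X^2)\Bigr).
\end{equation}
So far $p=0$ is allowed. From now on let $p\ge1$, and define
\[
\ell=\Bigl(\frac3{16aM^2}\Bigr)^{1/4}<1,\qquad x_0=\frac{2a\ell}3,\qquad V=\mu(x-x_0)^2+\nu(y-2x_0)^2 .
\]
These choices give $4M^2x_0=1/(2\ell^3)$, $2M^2x_0^2=a/(6\ell^2)$ and $a/(3\ell^2)=\Lambda M$. Since $\int_0^\tau\bar X=2\int_0^\tau X-2(\bar X_\tau-y)$, we obtain
\[
\int_0^\tau(\mu X^2+\nu\bar X^2)=\int_0^\tau V+\int_0^\tau\frac{X/\ell-a}{2\ell^2}+\Lambda M\tau-8\nu x_0(\bar X_\tau-y).
\]
Let $\tilde E$ denote expectation when $X/\ell$ is the diffusion with generator $\ell^{-2}\cL$ and $\bar X$ solves the same equation as before. On the half-plane $x>0$ define
\[
\cT_\tau\varphi(x,y)=\tilde E_{x,y}\bigl[e^{-\int_0^\tau V}\varphi(X_\tau,\bar X_\tau)\bigr],\qquad
G(x,y)=\psi(x/\ell)\,e^{\Phi(x,y)-8\nu x_0y}.
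\]
Comparing (\ref{girs}) with (\ref{doob}) gives, for Borel $\varphi\ge0$,
\begin{equation}\label{key}
E_{x,y}\bigl[(G\varphi)(X_\tau,\bar X_\tau);\,X>0\text{ on }[0,\tau]\bigr]=e^{-\lambda_p\tau}\,G(x,y)\,\cT_\tau\varphi(x,y).
\end{equation}

\emph{Step 2: two criteria.} Put $\delta=\theta_p-\lambda_p$. All sets below are subsets of the open half-plane. We claim the following for $\gamma\in\R$.
\begin{itemize}
\item[(a)] If $\sup_K\cT_\tau\one_K=O(e^{-\gamma\tau})$ for every bounded $K$, then $\delta\ge\gamma$.
\item[(b)] If $\int_{K_0}\cT_\tau\one_K\,dx\,dy\ge ce^{-\gamma\tau}$ for all $\tau$, with $c>0$, $K_0$ compact and $K$ bounded, then $\delta\le\gamma$.
\end{itemize}
Claim (b) follows from (\ref{key}), because $G$ is bounded on $K$, while $G$ and the stationary density are bounded away from zero on $K_0$. For (a), note that (\ref{girs}) and $\Phi\ge0$ imply
\[
P_{x,y}(X>0\text{ on }[0,\log2])\le Cx\le C'G(x,y)
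\]
on any bounded set. By the Markov property at time $\log N$ and (\ref{key}), the probability in Lemma~\ref{Lloc} is $O(N^{-\lambda_p-\gamma})$. Hence $\theta'\ge\lambda_p+\gamma$ for every $\theta'>\theta_p$.

Since $V\ge0$, (a) gives $\delta\ge0$. This is the lower bound in (i).

\emph{Step 3: rescaling.} Use the coordinates $\xi=x/\ell$ and $z=(y-2x_0)/\ell^2$, and put $f(\xi)=\xi-2a/3$. Under $\tilde E$ the generator and the potential become
\[
\ell^{-2}\cL+(\ell^{-1}f-z/2)\partial_z,\qquad V=Af^2+Dz^2,\qquad A=\mu\ell^2,\quad D=\nu\ell^4 .
\]
As $p\ge1$ varies, $(A,D)$ stays in a compact subset of $(0,\infty)^2$.

Integrating $(\psi^2)'''=4(\xi-a)(\psi^2)'+2\psi^2$ against $\xi$ and $\xi^2$ gives $\av{\xi}=2a/3$ and $\av{\xi^2}=8a^2/15$. Thus $\av f=0$ and $\av{f^2}=4a^2/45$. The identity $(\psi'/\psi)'+(\psi'/\psi)^2=\xi-a$ shows that $\chi=-\frac23\xi\psi'/\psi$ solves $\cL\chi=-f$. Integration by parts gives
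\[
v:=\av{f\chi}=\tfrac13\av{(\xi f)'}=2a/9 .
\]
Consequently,
\begin{equation}\label{const}
A\av{f^2}=\frac\Lambda{20}\,\frac{m^2+1/8}M,\qquad vD=\frac{m^2(m^2-1)}{48M^2}.
\end{equation}

\emph{Step 4: the upper bound in (i).} Let $\xi_0$ have density $\psi^2$, and let $z_0$ be independent of it and uniform on $[0,1]$. The covariance $\av{f\,e^{\sigma\cL}f}$ is nonnegative by reversibility. Its integral over $\sigma>0$ equals $v$, by $\cL\chi=-f$ and ergodicity. From
\[
z_\tau=e^{-\tau/2}z_0+\ell^{-1}\int_0^\tau e^{-(\tau-\sigma)/2}f(X_\sigma/\ell)\,d\sigma
\]
we get $\tilde Ez_\tau^2\le e^{-\tau}+2v$. Hence $\tilde E\int_0^\tau V\le\bar\delta\tau+D$, where $\bar\delta=A\av{f^2}+2vD$.

The laws of the state are tight in the open half-plane. Given $\varrho\in(0,1)$, choose a compact $K$ such that, for all $\tau$, the event $F_\tau$ that the states at times $0$ and $\tau$ lie in $K$ has probability at least $\varrho$. Jensen's inequality conditionally on $F_\tau$ yields
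\[
\tilde E\bigl[e^{-\int_0^\tau V};F_\tau\bigr]\ge\varrho\exp\bigl(-(\bar\delta\tau+D)/\varrho\bigr).
\]
The initial density is bounded, so (b) gives $\delta\le\bar\delta/\varrho$. Let $\varrho\to1$ and use (\ref{const}). Finally, $\bar\delta\le1.1\Lambda/20+1/24<1/5$.

\emph{Step 5: an approximate eigenfunction.} Let $b>0$ solve $vb^2+b/2=D$, and put
\[
\phi_0(z)=e^{-bz^2/2},\qquad \delta^*=A\av{f^2}+vb .
\]
Since $vb=(\sqrt{1+16vD}-1)/4$, (\ref{const}) shows that
\[
\delta^*=\frac\Lambda{20}+\frac1{2\sqrt3}-\frac14+O(p^{-2}).
\]
As $\ell^2=O(p^{-2})$, assertion (ii) will follow from $\delta=\delta^*+O(\ell^2)$. Define
\[
\cM=-\tfrac z2\partial_z-V+\delta^*,\quad
\cH=\ell^{-2}\cL+\ell^{-1}f\partial_z+\cM,\quad
\cA=v\partial_z^2-\tfrac z2\partial_z-Dz^2+vb .
\]
We have
\[
\cA(z^j\phi_0)=\bigl(vj(j-1)z^{j-2}-j(2vb+\tfrac12)z^j\bigr)\phi_0 .
\]
So $\cA\phi_0=0$, and $\cA$ is invertible on the space of odd polynomials times $\phi_0$.

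If $h$ is continuous on $(0,\infty)$, bounded by a polynomial, and $\av h=0$, then $\cL H=h$ has a solution with
\[
H(0)=0,\qquad H'(\xi)=\frac2{\psi(\xi)^2}\int_0^\xi h\psi^2=-\frac2{\psi(\xi)^2}\int_\xi^\infty h\psi^2 .
\]
The first expression is bounded near $0$. The second grows at most polynomially, because $\psi'/\psi\to-\infty$. So $H$ is again bounded by a polynomial. We can therefore invert $\cL$ on those finite sums of terms $h(\xi)z^j\phi_0(z)$ whose average over $\xi$ vanishes, and the parity in $z$ is preserved.

The function $f\chi\phi_0''+\cM\phi_0$ is even in $z$ and has average $\cA\phi_0=0$. Let $\tilde\phi_2$, even in $z$, solve $\cL\tilde\phi_2=-f\chi\phi_0''-\cM\phi_0$. Let $\zeta(z)$ be the odd polynomial times $\phi_0$ with
\[
\cA\zeta=-\av{f\partial_z\tilde\phi_2+\cM(\chi\phi_0')}.
\]
Put $\phi_1=\chi\phi_0'+\zeta$ and $\phi_2=\tilde\phi_2+\chi\zeta'$. By the choice of $\zeta$ we can solve $\cL\phi_3=-f\partial_z\phi_2-\cM\phi_1$. For $\phi=\sum_{j=0}^3\ell^j\phi_j$, the terms of order $\ell^{-2},\ell^{-1},1,\ell$ in $\cH\phi$ vanish. Thus
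\[
\phi=(1+\ell r_1)\phi_0,\qquad
\cH\phi=\ell^2\bigl(f\partial_z\phi_3+\cM\phi_2+\ell\cM\phi_3\bigr)=\ell^2r_2\phi_0,
\]
where $|r_1|$ and $|r_2|$ are bounded by a polynomial in $(\xi,|z|)$. It can be chosen independently of $p$, since all coefficients are continuous in $(A,D)$. Using $1-s\ge\frac12-8s^4$ for $s\ge0$, we find $n\geq1$ and $C$, independent of $p$, with
\begin{equation}\label{quasi}
|\phi|+\ell^{-2}|\cH\phi|\le C(1+\xi^n)\phi_0^{1/2},\qquad \phi\ge\tfrac12\phi_0-C\ell^4(1+\xi^n).
\end{equation}

\emph{Step 6: super- and subsolutions.} The constants $C,C_0,\dots,C_3$ in this step do not depend on $p$. Put $w=1+\ell^2\xi^{n+1}$, so that $\ell^2(1+\xi^n)\le2w$. We have $\cL\xi^{n+1}\le C_0-\xi^n$, and therefore
\[
\cH w\le C_0-\xi^n-(V-\delta^*)w\le-w-\xi^n+C\one_{K_1},
\]
where $K_1=\{V\le C_0+\delta^*+1\}$ is bounded in $(\xi,z)$, uniformly in $p$. Let $\phi_\pm=\phi\pm C_1\ell^2w$. By (\ref{quasi}), if first $C_1$ and then $C_2$ are large enough,
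\begin{align*}
\phi_+&\ge\tfrac12\phi_0,& \cH\phi_+&\le C_2\ell^2\one_{K_1},\\
\phi_-&\ge\tfrac12\phi_0-C_2\ell^2w,& \cH\phi_-&\ge\ell^2(w-C_2\one_{K_1}).
\end{align*}
Choose $C_3$ with $C_3\phi_0/2\ge C_2$ on $K_1$. For $p$ so large that $C_2C_3\ell^2\le1$ we obtain
\[
\cH\phi_+\le C_3\ell^2\phi_+,\qquad \cH\phi_-\ge-C_3\ell^2\phi_- .
\]
The functions $\phi_\pm$ and $\cH\phi_\pm$ are polynomially bounded. By (\ref{doob}) the diffusion never reaches $0$, and its maximum over a finite interval has all moments. It\^o's formula therefore gives
\[
\cT_\tau\phi_+\le e^{-(\delta^*-C_3\ell^2)\tau}\phi_+,\qquad
\cT_\tau\phi_-\ge e^{-(\delta^*+C_3\ell^2)\tau}\phi_- .
\]
The positive function $\phi_+$ is bounded above and away from zero on bounded sets, so (a) yields $\delta\ge\delta^*-C_3\ell^2$. By (\ref{quasi}), $\phi_-$ is negative outside a bounded set $K$, which may depend on $p$. Hence it is at most a multiple of $\one_K$. For large $p$ it is positive on $[1,2]\times[0,1]$. So (b) yields $\delta\le\delta^*+C_3\ell^2$, which completes the proof.
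\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlong}]
By (\ref{res}), (S) and the a.s.\ bound $O(\sqrt{\log t})$ for the unit increments of $B$ on $[0,t]$, there is $\gamma>0$ such that a.s.
\begin{equation}\label{strong}
\eta^{-1}t^{-1/2}e_t=X_\tau+o(e^{-\gamma\tau}),\qquad t=\lfloor e^\tau\rfloor,\quad \tau\to\infty .
\end{equation}
For $c>0$ let $F_n^\pm=\{X>\pm e^{-\gamma n}\text{ on }[n,n+c\log n]\}$. By (\ref{spec}), the squared Cameron--Martin norm of a function $h$ is at most $C\int(h^2+h'^2)$. A shift by $h$ changes probabilities by at most this norm. Taking for $h$ a trapezoid of height $e^{-\gamma n}$ gives
\[
P(F_n^\pm)=\Pi(n^c)+O\bigl(e^{-\gamma n}\sqrt{\log n}\bigr)=n^{-c\theta_p+o(1)} .
\]

Let $c\theta_p>1$. Then $F_n^-$ and its analogue for $-X$ occur only finitely often. By (\ref{strong}) with $n=\lceil\log k\rceil$, the residuals take both signs between $k$ and $e^nn^c$ for all large $k$. So the upper limit is at most $c$.

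Let $c\theta_p<1$, and put $n_i=\lfloor i^\varrho\rfloor$ with $1<\varrho<1/(c\theta_p)$. Then $\sum_iP(F_{n_i}^+)=\infty$. For Gaussian families, the maximal correlation equals the maximal correlation of linear functionals (Kolmogorov and Rozanov, 1960). Between $(\bZ(r))_{r\le s}$ and $(\bZ(r))_{r\ge s'}$ it is thus $O((s/s')^{3/2})$, by the Markov property. Hence the covariances of the indicators of $F_{n_i}^+$ and $F_{n_j}^+$ are absolutely summable over $i<j$. By Chebyshev's inequality, infinitely many of these events occur a.s. By (\ref{strong}), the upper limit is at least $c$.
\end{proof}

\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lemma}{0}
\section*{APPENDIX B: PROOFS OF RESULTS FROM SECTION 4}

Here $p\ge0$ is fixed and, without loss of generality, $\eta=1$. For the lower bound we cut the increments into independent blocks. Each block is required to add enough to all later residuals to cover the possible deficit of the next block. For $w\in C[1,N]$ put
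\[
\cR w(s)=\sum_{j=1}^mg_js^{1-j}\int_1^{s\wedge N}r^j\,dw(r),\qquad s\ge1,
\]
the integrals being defined by partial integration. Thus $\cR B(s)$ is the contribution of the block $[1,N]$ to $s\cE(s)$. For $\rho,\rho'>0$ the set
\[
\cO(N,\rho,\rho')=\Bigl\{w:\ \inf_{1\le s\le N}\cR w(s)>-\rho,\ \ \inf_{s\ge N}\cR w(s)>\rho'N^{3/2}\Bigr\}
\]
is open in $C[1,N]$. Let $P(N,\rho,\rho')$ be the probability that it contains $B$.

\begin{lemma}\label{Lblock}
{\rm(i)} For any $\rho,\rho'>0$, we have $P(N,\rho,\rho')>0$ for all large $N$.

\noindent{\rm(ii)} For each $\theta'>\theta_p$ there are $\rho>0$ and an integer $N\ge2$ with $P(N,\rho,\rho)>N^{-\theta'}$.
\end{lemma}

\begin{proof}
Let $h$ be the polynomial of degree at most $p$ with $g_1\int_0^1rh(r)\,dr=1$ and $\int_0^1r^jh(r)\,dr=0$ for $2\le j\le m$. Then
\[
s\int_0^{s\wedge1}g(r/s)h(r)\,dr=(s\wedge1)^{p+2}.
\]
For $s\ge1$ this follows from the definition of $h$. For $s\le1$, (\ref{mellin}) shows that only the term $r^p$ of $h$ contributes, and continuity at $1$ fixes the constant. Put $w_N(s)=N^{-1/2}\int_1^sh(r/N)\,dr$. Then $\int_1^Nw_N'^2\le\int_0^1h^2$ and, uniformly in $s\ge1$,
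\begin{equation}\label{shift}
\cR w_N(s)=N^{3/2}\min(s/N,1)^{p+2}+O(N^{-1/2}).
\end{equation}
So $2\rho'w_N\in\cO(N,\rho,\rho')$ for large $N$. Since Wiener measure has full support, (i) follows.

Apply Lemma~\ref{Lloc} with some $\theta''\in(\theta_p,\theta')$. On the event in that lemma we have, with $C$ independent of $N$,
\begin{align*}
\cR B(s)&=s\cE(s)-\sum_jg_js^{1-j}Z_j(1)\ge-C, && 1\le s\le N,\\
\cR B(s)&=\sum_jg_js^{1-j}\bigl(N^{j+1/2}Z_j(N)-Z_j(1)\bigr)\ge-CN^{3/2}, && s\ge N .
\end{align*}
Put $\rho=C+1$. By (\ref{shift}), $B+2\rho w_N\in\cO(N,\rho,\rho)$ on this event if $N$ is large. The Cameron--Martin formula and H\"older's inequality give, for any $r>1$ and infinitely many $N$,
\[
N^{-\theta''}\le P(N,\rho,\rho)^{1/r}\exp\Bigl(\frac{2\rho^2}{r-1}\int_0^1h^2\Bigr).
\]
Choose $r$ with $r\theta''<\theta'$, and then $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Twalk}]
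Define the Markov chain $\bZ_t=(t^{-j-1/2}\sum_{i\le t}(i-1)^ju_i)_{j=1}^m$. By Lemma~\ref{Lrep}(ii), $t^{-1/2}e_t=\sum_jg_{t,j}Z_{t,j}$.

\emph{Step 1: the Brownian lower bound.} The contribution of the block $(n,n']$ to $te_t$ is
\[
\Delta(n,n';t)=\sum_{j=1}^mg_{t,j}t^{1-j}\sum_{n<i\le t\wedge n'}(i-1)^ju_i .
\]
Call $(n,Nn]$ good of type $(N,\rho,\rho')$ if
\[
\Delta(n,Nn;t)>-\rho n^{3/2}\quad(n\le t\le Nn),\qquad \Delta(n,Nn;t)>\rho'(Nn)^{3/2}\quad(t\ge Nn).
\]
This event depends only on the increments in the block. We have $\sup_{t\ge n}|g_{t,j}-g_j|\to0$, and $\cO(N,\rho,\rho')$ is open. By Donsker's theorem, the lower limit of its probability as $n\to\infty$ is therefore at least $P(N,\rho,\rho')$.

Call $(0,k]$ good if $\Delta(0,k;t)>k^{3/2}$ for all $t\ge k$. For large $k$ this holds whenever $\bZ_k$ lies in a fixed small ball around $(2/g_1,0,\dots,0)$. Moreover, $\bZ_k$ converges in law to $N(0,\Sigma)$. Fix an integer $N_0\ge2$ with $P(N_0,1,1)>0$. Choose $k_0$ such that, for all $k,n\ge k_0$, the block $(0,k]$ is good with positive probability, and $(n,N_0n]$ is good of type $(N_0,1,1)$ with positive probability.

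Let $k\ge k_0$ and $\theta'>\theta_p$. Take $N,\rho$ from Lemma~\ref{Lblock}(ii), and an integer $N_1\ge2$ with $P(N_1,1,\rho)>0$. After $(0,k]$ place finitely many blocks of type $(N_0,1,1)$, then one of type $(N_1,1,\rho)$, and then blocks of type $(N,\rho,\rho)$ until $T$ is covered. The number of blocks of the first type does not depend on $T$. We choose it so large that the next block is good with positive probability, and each later one with probability at least $N^{-\theta'}$.

Suppose that all blocks are good and $k\le t\le T$. Then every completed block contributes a positive amount to $te_t$, and the last of them outweighs the deficit of the current block. Hence $e_t>0$. By independence,
\begin{equation}\label{low1}
P(R_k>T)\ge cT^{-\theta'}\qquad\text{for some }c=c(k,\theta')>0 .
\end{equation}

\emph{Step 2: one large increment.} The coefficient of $u_2$ in $te_t$ is $\sum_jg_{t,j}t^{1-j}$, which tends to $g_1=\pm m$. Enlarge $k_0$ so that it lies within $1/2$ of $g_1$ for $t\ge k_0$. The remaining part of $te_t$ is independent of $u_2$. By (\ref{res}) and Kolmogorov's inequality, with probability at least $1/2$ its modulus is at most $CT^{3/2}$ for all $k\le t\le T$. Hence
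\begin{equation}\label{low2}
P(R_k>T)\ge\tfrac12P\bigl(|u_1|>2CT^{3/2}\bigr).
\end{equation}

\emph{Step 3: a Gaussian estimate.} Fix $0<\gamma<\gamma'<\min(\theta_p,3q^*/2)$. Put $r=2\gamma'/3$ and $\Gamma(z)=(1+|z|)^r$ for $z\in\R^m$. We claim that
\begin{equation}\label{gauss}
P\bigl(\cE\ge0\text{ on }[1,N]\mid\bZ(1)=z\bigr)\le CN^{-\gamma'}\Gamma(z).
\end{equation}
Let $s_0=2(1+|z|)^{2/3}$. The claim is trivial if $s_0\ge N$. Given $\bZ(1)=z$, the vector $\bZ(s_0)$ is normal with a mean of norm at most $1$. Its covariance matrix $(\int_{1/s_0}^1x^{i+j}dx)_{i,j}$ lies between a fixed positive definite matrix and $\Sigma$. Its density with respect to $N(0,\Sigma)$ is therefore at most $Ce^{C|\cdot|}$, which has moments of all orders. Take $\gamma''\in(\gamma',\theta_p)$. By the Markov property, H\"older's inequality and the absence of an atom of the minimum, the left side of (\ref{gauss}) is at most
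\[
C\,\Pi(N/s_0)^{\gamma'/\gamma''}\le C'(s_0/N)^{\gamma'} .
\]
This proves (\ref{gauss}).

\emph{Step 4: the upper bound.} For an integer $N\ge3$ write
\[
\bZ_{Nn}=\operatorname{diag}(N^{-j-1/2})\,\bZ_n+\bU_{n,N},
\]
where $\bU_{n,N}$ is independent of $u_1,\dots,u_n$. Choose $q\ge2$ with $q>r$ and $E|u_1|^q<\infty$. By the Marcinkiewicz--Zygmund inequality, $E|\bU_{n,N}|^q$ and $E|\bZ_n|^q$ are bounded uniformly in $n$ and $N$. Also,
\begin{equation}\label{split}
\Gamma(\bZ_{Nn})\le C\bigl(N^{-\gamma'}\Gamma(\bZ_n)+\Gamma(\bU_{n,N})\bigr).
\end{equation}
Let $F_n=\{\sum_jg_{t,j}Z_{t,j}>0,\ n\le t\le Nn\}$, and let $E_{n,z}$ refer to the chain started from $z$ at time $n$. We show that, with $C$ independent of $N$,
\begin{equation}\label{unif}
\limsup_{n\to\infty}\,\sup_z\frac{E_{n,z}[\Gamma(\bU_{n,N});F_n]}{\Gamma(z)}\le C(\log N)^rN^{-\gamma'} .
\end{equation}
For $|z|\ge N^{3/2}$ the numerator is bounded and $\Gamma(z)\ge N^{\gamma'}$. On the remaining ball it suffices to consider convergent sequences $z_n\to z$. By Donsker's theorem and uniform integrability, the upper limit of the numerator is then at most
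\[
E\bigl[\Gamma(\bU);\ \cE\ge0\text{ on }[1,N]\mid\bZ(1)=z\bigr],
\]
where $\bU$ is centered normal with covariance at most $\Sigma$. The event $|\bU|>\log N$ contributes $O(N^{-\gamma'})$, and on its complement (\ref{gauss}) applies. This proves (\ref{unif}).

By (\ref{split}) and (\ref{unif}) we can fix $N$, and then $n_0\ge k$, such that
\[
E_{n,z}[\Gamma(\bZ_{Nn});F_n]\le N^{-\gamma}\Gamma(z)\qquad\text{for all }n\ge n_0,\ z\in\R^m .
\]
Iterating along $n_0,Nn_0,N^2n_0,\dots$ and using $\Gamma\ge1$ gives $P(e_t>0,\ k\le t\le T)=O(T^{-\gamma})$. The same bound holds for the increments $-u_t$. Hence $P(R_k>T)=O(T^{-\gamma})$ for every $\gamma<\min(\theta_p,3q^*/2)$.

Finally, $\limsup_{x\to\infty}\log P(|u_1|>x)/\log x=-q^*$. Together with (\ref{low1}) and (\ref{low2}), this yields all assertions.
\end{proof}

\section*{REFERENCES}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

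Aurzada, F. and Simon, T. (2015). Persistence probabilities and exponents, in \emph{L\'evy Matters V}, Springer. arXiv:1203.6554.

Berkes, I., Liu, W., and Wu, W. B. (2014). Koml\'os--Major--Tusn\'ady approximation under dependence, \emph{Annals of Probability} 42: 794--817.

Bray, A. J., Majumdar, S. N., and Schehr, G. (2013). Persistence and first-passage properties in nonequilibrium systems, \emph{Advances in Physics} 62: 225--361.

Brown, R. L., Durbin, J., and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time, \emph{Journal of the Royal Statistical Society B} 37: 149--192.

Dembo, A., Ding, J., and Gao, F. (2013). Persistence of iterated partial sums, \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 49: 873--884.

Denisov, D. and Wachtel, V. (2015). Random walks in cones, \emph{Annals of Probability} 43: 992--1044.

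Erd\H os, P. and R\'enyi, A. (1970). On a new law of large numbers, \emph{Journal d'Analyse Math\'ematique} 23: 103--111.

Feldheim, N., Feldheim, O., and Nitzan, S. (2021). Persistence of Gaussian stationary processes: a spectral perspective, \emph{Annals of Probability} 49. arXiv:1709.00204.

Feldheim, N., Feldheim, O., and Mukherjee, S. (2025). Persistence and ball exponents for Gaussian stationary processes, \emph{Communications on Pure and Applied Mathematics} 78. arXiv:2112.04820.

Feng, R. and Muirhead, S. (2026). Poisson approximation of the largest gaps between zeros of a stationary Gaussian process, arXiv:2605.22146.

Ferrari, P. L. and Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers, \emph{Annals of Probability} 33: 1302--1325.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes, \emph{Theory of Probability and Its Applications} 5: 204--208.

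L\'evy, P. (1956). A special problem of Brownian motion, and a general theory of Gaussian random functions, in \emph{Proceedings of the Third Berkeley Symposium}, vol.\ 2, 133--175.

Majumdar, S. N. and Sire, C. (1996). Survival probability of a Gaussian non-Markovian process: application to the $T=0$ dynamics of the Ising model, \emph{Physical Review Letters} 77: 1420--1423.

Papanicolaou, G. C., Stroock, D., and Varadhan, S. R. S. (1977). Martingale approach to some limit theorems, in \emph{Papers from the Duke Turbulence Conference}, Duke University.

Sinai, Ya. G. (1992). Distribution of some functionals of the integral of a random walk, \emph{Theoretical and Mathematical Physics} 90: 219--241.

Steland, A. (2007). Monitoring procedures to detect unit roots and stationarity, \emph{Econometric Theory} 23: 1108--1135. arXiv:1001.1831.

Steland, A. (2008). Sequentially updated residuals and detection of stationary errors in polynomial regression models, \emph{Sequential Analysis} 27: 304--329. arXiv:1001.1845.
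\endgroup

\end{document}
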